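# THE LIMITS OF ENTROPY DUALITY UNDER OVERLAPPING MARGINAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-Tal and Charnes remarked that their duality theory for constrained relative entropy extends to data in a Hilbert space. We determine how far dual attainment extends when the data are an arbitrary family of marginals on the unit cube. We assume that the prior and one feasible density are bounded above and away from zero. The dual supremum is then attained in Hilbert space, and the optimal multiplier belongs to $L^q$ for every finite $q$. This is nearly best possible. For every $\alpha>1$ there is such a problem, in a dimension depending on $\alpha$, whose multiplier is at most $-\lambda$ on a set of measure at least $\exp(-C(\log\lambda)^\alpha)$ for all $\lambda\ge2$. The upper bound rests on the hypergraph removal lemma, and the example on Rankin's progression-free sets.

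---

For finitely many moment constraints, Ben-Tal and Charnes [1] paired the minimization of relative entropy with an unconstrained concave program. Under strict feasibility the dual has a solution, and the optimal density is the prior times the exponential of a combination of the constraint functions. Their paper closes by asserting that the theory carries over to data in a Hilbert space. This cannot hold without further hypotheses. Csiszár [2] places the exponent only in an $L^1$ closure of the constraint functions. Borwein [3] and Rüschendorf and Thomsen [4] gave examples in which the expected formula fails.

Prescribed marginals, studied by Kullback [5], are the basic infinite system of constraints in statistics. When the marginals involve disjoint variables, Carlier and Laborde [6] and Di Marino and Gerolin [7] obtain bounded multipliers from bounded data. Less is known when the marginals overlap, as they do in log-linear models with interactions. The closest work we know is that of Gladkov, Kolesnikov and Zimin [8] on the corresponding linear program. They obtain integrable multipliers when some feasible density lies between two positive constants. They obtain bounded multipliers for three variables with pairwise product marginals and a bounded continuous cost. We know of no earlier result that gives square integrable multipliers for a general family of marginals.

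Here we show, for a prior and a feasible density between positive constants, that the multiplier of the entropy problem has moments of all orders. Its tail is therefore $O(\exp(-q\log\lambda))$ for every $q$. We then show that $\log\lambda$ cannot be replaced by $(\log\lambda)^\alpha$, for any $\alpha>1$, in a statement covering all families of marginals. In particular the multiplier need not be bounded, nor have any stretched exponential moment.

The sections are:

1. The problem and its dual.
2. Some preliminaries from combinatorics.
3. A covering lemma for finite tables.
4. Dual attainment in every $L^q$.
5. Multipliers with nearly polynomial tails.
6. Generalizations and their limits.

## 1. THE PROBLEM AND ITS DUAL

Let $T=[0,1]^d$ with Lebesgue measure, and write $|B|$ for the measure of $B\subset T$. For $S\subset\{1,\dots,d\}$, let $E_S$ be conditional expectation given the coordinates $t_S$. Thus $E_SE_R=E_{S\cap R}$.

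Let $H$ be a nonempty family of subsets of $\{1,\dots,d\}$. Without loss of generality it is closed under taking subsets. Put $h=\#H$. We are given measurable functions $c,u$ with

$$M^{-1}\le c\le M,\qquad M^{-1}\le u\le M. \tag{1}$$

The primal problem is

$$\inf\Big\{J(v)=\int v\Big(\log\frac vc-1\Big):\ 0\le v\in L^1,\ \ E_Sv=E_Su\ \ (S\in H)\Big\}. \tag{A}$$

The objective is that of [1] with $c$ multiplied by $e$.

For $g\in L^1$ we use Hoeffding's decomposition [9]:

$$g_R=\sum_{I\subset R}(-1)^{\#(R\setminus I)}E_Ig,\qquad \Pi g=\sum_{R\in H}g_R .$$

The operator $\Pi$ is a bounded projection on every $L^q$, and $E_S\Pi=E_S$ for $S\in H$. Its range $V_q$ consists of the sums of $L^q$ functions of $t_S$, $S\in H$. The constraints of (A) read $\Pi v=\Pi u$. Since $\Pi$ maps $L^2$ onto the Hilbert space $V_2$, this system is irreducible in the sense of [1]. The dual problem is

$$\sup\Big\{\Psi(w)=\int (uw-ce^w):\ w\in V_2\Big\}. \tag{B}$$

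**Lemma 1.** Suppose that $w\in V_1$ and that $p=ce^w$ is feasible for (A). Then $p$ is the unique solution of (A), $w$ is the unique maximizer of $\Psi$ on $V_1$, and $J(p)=\Psi(w)$.

*Proof.* Let $v$ be feasible, let $w'\in V_1$, and put $p'=ce^{w'}$. The prescribed marginals are bounded, so every component of $w'$ is integrable against $v$, and $\int vw'=\int uw'$. Hence

$$J(v)-\Psi(w')=\int\Big(v\log\frac v{p'}-v+p'\Big)\ge0,$$

with equality exactly when $v=p'$. □

## 2. SOME PRELIMINARIES FROM COMBINATORICS

An *$R$-cylinder* is a set whose indicator depends only on $t_R$. We use the hypergraph removal lemma of Gowers [10] and of Nagle, Rödl, Schacht and Skokan [11, 12], in the form given by Tao [13].

**Lemma 2** (removal). For each $d$ and $\varepsilon>0$ there is $\rho_d(\varepsilon)>0$ with the following property. Consider a product of at most $d$ nonempty finite sets, with uniform probability. Let $Y_R$ be an $R$-cylinder for each $R$ in some family of coordinate sets. If $|\bigcap Y_R|\le\rho_d(\varepsilon)$, then there are $R$-cylinders $Z_R$, indexed by the same family, with

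$$\bigcap Y_R\subset\bigcup Z_R,\qquad \sum|Z_R|\le\varepsilon .$$

In [13] the sets $R$ have equal size. The general case follows by padding each $R$ with its own one-point coordinates.

For the example we need two further results.

- Szemerédi's theorem [14]: given $k$, for all large $\kappa$ every $\kappa$-element subset of $\{1,\dots,8\kappa\}$ contains a nonconstant $k$-term arithmetic progression.
- Rankin's theorem [15]: if $m\ge2$ and $k=2^m$, then $\{1,\dots,n\}$ has a subset of size at least $n\exp(-C_m(\log n)^{1/m})$ containing no such progression.

**Lemma 3.** For each integer $m\ge2$ there are $\kappa$ and $C$ such that the following holds, with $r=8\kappa$. For every large prime $N$ there is a colouring $\chi:\mathbb Z_N\to\mathbb Z_L$, with $2\le L\le\exp(C(\log N)^{1/m})$, such that whenever $\Delta\ne0$ each colour occurs fewer than $\kappa$ times among

$$\chi(a+\Delta),\ \chi(a+2\Delta),\ \dots,\ \chi(a+r\Delta).$$

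*Proof.* Take $k=2^m$, take $\kappa$ from Szemerédi's theorem, and take Rankin's set $A\subset\{1,\dots,\lfloor N/2\rfloor\}$. A progression modulo $N$ inside $A$ is an integer progression, because its second differences have absolute value less than $N$. So no translate of $A$ in $\mathbb Z_N$ contains a nonconstant $k$-term progression.

A family of $L=\lceil (N/\#A)\log N\rceil+1$ independent random translates misses a given point with probability less than $1/N$. Hence some such family covers $\mathbb Z_N$. Colour each point by the first translate containing it. If $\kappa$ indices $i$ gave the same colour, $k$ of them would form a progression. For $N>r$ this would give a nonconstant progression in a translate of $A$. □

## 3. A COVERING LEMMA FOR FINITE TABLES

In this section $T$ is a product of $d$ finite sets with uniform probability. Let $\varphi:\mathbb R\to(0,\infty)$ be an increasing bijection; for relative entropy, $\varphi=\exp$. We assume (1) and

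$$\Pi w=w,\qquad p=c\,\varphi(w),\qquad E_Sp=E_Su\quad(S\in H). \tag{2}$$

The letters $I,I',R,S$ denote members of $H$. Put

$$W=\sum_R|w_R|,\qquad a_S=E_SW,\qquad n(\lambda)=\sum_R\big|\{|w_R|\ge\lambda\}\big|,$$

$$\xi_S=\sum_{R:\ R\cup S\notin H}w_R,\qquad \mu_S=\sum_{I:\ I\cup S\in H,\ I\not\supset S}a_I .$$

If $g\ge0$ depends only on $t_R$, then (2) gives

$$E_S(pg)\le M\,E_{R\cap S}\,g\qquad\text{provided } R\cup S\in H. \tag{3}$$

The terms of $\xi_S$ are those to which (3) does not apply. Once $t_S$ is fixed, $p$ may concentrate where they are large. The next lemma shows that this rarely produces a large positive value of $\xi_S$.

**Lemma 4.** Let $K\ge1$ be an integer and let $0<\varepsilon\le1$. There are $\delta,\lambda_0>0$, depending only on $d,M,\varphi,K,\varepsilon$, with the following property. For every $\lambda\ge\lambda_0$ there is a set $Z_\lambda$ with

$$\int_{Z_\lambda}p\le 2h^2M\varepsilon\, n(\lambda) \tag{4}$$

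such that, for each $S\in H$, we have $\xi_S\le2h^2\lambda$ at every point outside $Z_\lambda$ at which $W\le K\lambda$ and $\mu_S<\delta\lambda$.

*Proof.* We use a stopping rule of Calderón–Zygmund type. Put $\delta_d=1$, and for $i=d,\dots,0$ put

$$\delta_{i-1}=\min\Big\{\varepsilon\delta_i^2,\ \frac{\rho_d\big(\varepsilon\delta_i(2K+1)^{-2^d}\big)}{2^d+1}\Big\}.$$

Take $\delta=\delta_0$, and choose $\lambda_0>0$ with $M^2/\varphi(\lambda_0)\le\delta_{-1}$.

Fix $\lambda\ge\lambda_0$. Let $g_R$ be $w_R/\lambda$ rounded toward zero to an integer, and put

$$\theta_I=\sum_R E_I\mathbf 1\{g_R\ne0\}.$$

Then $\int\theta_I=n(\lambda)$ and $\theta_I\le a_I/\lambda$.

Call $I$ *heavy* at a point if $\theta_I\ge\delta_{\#I}$ there. Call it *critical* if it is heavy and none of its proper subsets is. The set $\Gamma_I$ on which $I$ is critical is an $I$-cylinder, and

$$|\Gamma_I|\le n(\lambda)/\delta_{\#I}. \tag{5}$$

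Wherever $g_R\ne0$ we have $\theta_R\ge1$, so $R$ contains a critical set. We remove cylinders of two kinds.

(a) Let $I\ne I'$ and $I\cup I'\in H$. We remove $\Gamma_I\cap\Gamma_{I'}$. This set is empty unless $Q=I\cap I'$ is a proper subset of both $I$ and $I'$, so assume that it is.

Where $Q$ is heavy, $E_Q\mathbf 1_{\Gamma_{I'}}=0$. Elsewhere, Markov's inequality and $E_Q\theta_{I'}=\theta_Q$ give

$$E_Q\mathbf 1_{\Gamma_{I'}}\le\delta_{\#Q}/\delta_{\#I'}.$$

The two cylinders are independent given $t_Q$. By (5),

$$|\Gamma_I\cap\Gamma_{I'}|\le\frac{\delta_{\#Q}}{\delta_{\#I}\,\delta_{\#I'}}\,n(\lambda)\le\varepsilon n(\lambda).$$

(b) Fix $I$ and a value of $t_I$ at which $I$ is critical. In this slice consider

$$Y=\Big\{|g_R|\le K\text{ for all }R\supset I,\quad \sum_{R\supset I}g_R>h\Big\}.$$

At a point of $Y$, either $g_R\ne0$ for some $R\not\supset I$, or $w\ge(h+1)\lambda-h\lambda=\lambda$.

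For $R\not\supset I$, the conditional probability of $g_R\ne0$ is at most $\theta_{R\cap I}<\delta_{\#I-1}$, since $I$ is critical. The conditional probability of $w\ge\lambda$ is at most $M^2/\varphi(\lambda)$, since $E_Ip\le M$. Hence $Y$ has conditional probability at most $(h+1)\delta_{\#I-1}$.

The set $Y$ is a union of at most $(2K+1)^h$ sets of the form $\bigcap_{R\supset I}\{g_R=\text{constant}\}$. Apply Lemma 2 to each of them inside the slice. This covers $Y$ by cylinders over the sets $R\setminus I$, with total conditional measure at most $\varepsilon\delta_{\#I}$.

Do this for every critical value of $t_I$. By (5) we obtain $R$-cylinders of total measure at most $\varepsilon n(\lambda)$, and we remove them.

Let $Z_\lambda$ be the union of all the sets removed. Each is a cylinder over a member of $H$, so its $p$-mass is at most $M$ times its measure. This proves (4).

Now consider a point as in the statement. Since $\mu_S<\delta_0\lambda$, no $I$ with $I\cup S\in H$ and $I\not\supset S$ is heavy there. By (a), no $R\in H$ contains two critical sets.

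Suppose that $R\cup S\notin H$ and $g_R\neq0$. The critical set $I\subset R$ does not contain $S$, because $R$ does not. Therefore $I\cup S\notin H$. Conversely, if $I\cup S\notin H$, then $R\cup S\notin H$ for every $R\supset I$. Consequently

$$\sum_{R\cup S\notin H}g_R=\sum_{\substack{I\text{ critical}\\ I\cup S\notin H}}\ \sum_{R\supset I}g_R\le h^2,$$

where the inequality follows from (b) and $W\le K\lambda$. Undoing the rounding gives $\xi_S\le(h^2+h)\lambda$. □

## 4. DUAL ATTAINMENT IN EVERY $L^q$

The first result bounds the parameters of a hierarchical log-linear model independently of the numbers of categories.

**Theorem 1.** On a finite table, assume (1) and (2). For $1\le q<\infty$,

$$\|W\|_q\le C(d,M,q,\varphi).$$

*Proof.* Constants may depend on $d,M,q,\varphi$, and on other quantities only as indicated. Fix $S\in H$ and put $a'_S=\sum_{I\subsetneq S}a_I$.

Since $\varphi$ tends to $0$ at $-\infty$ and to $\infty$ at $+\infty$, we have pointwise

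$$(p-u)w\ge |w|/(2M)-C.$$

Apply $E_S$ and expand $w=\sum w_R$ on the left. The terms with $R\supset S$ vanish by (2). For $R\not\supset S$ we have $E_S(u|w_R|)\le Ma'_S$. By (3), the same bound holds with $p$ in place of $u$ if also $R\cup S\in H$. Thus

$$E_S|w|\le C\big(1+a'_S+E_S(p\,\xi_S^+)\big).$$

The definition of $w_R$ gives $E_S|w_R|\le\sum_{I\subset R}E_{I\cap S}|w|\le2^d(E_S|w|+a'_S)$. Therefore

$$a_S\le C\big(1+a'_S+E_S(p\,\xi_S^+)\big). \tag{6}$$

Fix $K$ and $\varepsilon$, and apply Lemma 4. At a point $t$ with $W(t)>0$, let $\lambda(t)$ be the integer power of two with $K\lambda/2<W\le K\lambda$. Let $Z$ be the set of points with $\lambda(t)\ge\lambda_0$ and $t\in Z_{\lambda(t)}$. Since $\xi_S\le W$ everywhere,

$$\xi_S^+\le K\lambda_0+\frac K\delta\,\mu_S+W\mathbf 1_Z+\frac{4h^2}K\,W. \tag{7}$$

The four terms cover, in order, the cases $\lambda<\lambda_0$, $\mu_S\ge\delta\lambda$, $t\in Z$, and the case in which Lemma 4 applies.

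By (3), $E_S(p\mu_S)\le Mh\,a'_S$. For any $g\ge0$, Hölder's inequality and $E_Sp\le M$ give

$$\|E_S(pg)\|_q^q\le M^{q-1}\int pg^q .$$

Each $w_R$ depends only on $t_R$, so $\int pW^q\le C\|W\|_q^q$. Summing (4) over powers of two gives

$$\int_Z pW^q\le C\varepsilon K^q\sum_\lambda\lambda^qn(\lambda)\le C\varepsilon K^q\|W\|_q^q .$$

Inserting these bounds in (6) and (7), we obtain

$$\|a_S\|_q\le C\big(K^{-1}+K\varepsilon^{1/q}\big)\|W\|_q+C_{K,\varepsilon}\big(1+\|a'_S\|_q\big). \tag{8}$$

We claim that for every $\eta>0$,

$$\|a_S\|_q\le\eta\|W\|_q+C_\eta .$$

Use induction on $\#S$, noting that $a'_\emptyset=0$. Choose $K$ and then $\varepsilon$ so that the first coefficient in (8) is at most $\eta/2$. Then apply the inductive hypothesis to the proper subsets of $S$, with $\eta/(2^{d+1}C_{K,\varepsilon})$ in place of $\eta$. This proves the claim.

Finally $|w_S|\le a_S$, so $W\le\sum_Sa_S$. Take $\eta=1/(2h)$ and absorb $\|W\|_q$, which is finite because the table is finite. □

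We return to $T=[0,1]^d$.

**Theorem 2.** Under (1), Problems (A) and (B) have unique solutions $p$ and $w$. They satisfy $p=ce^w$ and $\min(A)=\max(B)$. For every $1\le q<\infty$,

$$\sum_{R\in H}\|w_R\|_q\le C(d,M,q).$$

*Proof.* Let $V^{(n)}$ consist of the members of $V_2$ that are constant on dyadic cubes of side $2^{-n}$. Since $uy-ce^y\le C-|y|/M$, the functional $\Psi$ is bounded above and has a maximizer $w^{(n)}$ on $V^{(n)}$. With $p^{(n)}=ce^{w^{(n)}}$,

$$\int (p^{(n)}-u)\,g=0\qquad(g\in V^{(n)}). \tag{9}$$

Averaging $c$ and $u$ over the dyadic cubes gives a table satisfying (1) and (2). By Theorem 1, $\|w^{(n)}\|_q\le C(d,M,q)$.

For $n'>n$, equation (9) yields the Pythagorean identity of [2]:

$$\Psi(w^{(n')})-\Psi(w^{(n)})=\int\Big(p^{(n')}\log\frac{p^{(n')}}{p^{(n)}}-p^{(n')}+p^{(n)}\Big)\ge\int\Big(\sqrt{p^{(n')}}-\sqrt{p^{(n)}}\Big)^2 .$$

The numbers $\Psi(w^{(n)})$ increase and are bounded. Hence $p^{(n)}$ converges in $L^1$, and its limit $p$ is feasible by (9).

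Along a subsequence, $w^{(n)}\to w=\log(p/c)$ almost everywhere. The bounds for all $q$ show that $w$ is finite almost everywhere, that it satisfies the same bounds, and that the convergence holds in every $L^q$. Thus $\Pi w=w$, and Lemma 1 completes the proof. □

## 5. MULTIPLIERS WITH NEARLY POLYNOMIAL TAILS

**Theorem 3.** For every $\alpha>1$ there are $d,H,M,u$ satisfying (1) with $c\equiv1$, and a constant $C$, such that the solution of (B) obeys

$$\big|\{w\le-\lambda\}\big|\ge\exp\big(-C(\log\lambda)^\alpha\big)\qquad(\lambda\ge2).$$

We construct $p$ first and find $u$ afterwards. There will be a sequence of rare events, each of which supplies the marginal mass of the next. The size of the multiplier at least doubles at each step, while Lemma 3 allows the probabilities of the events to decrease slowly.

The use of progression-free sets to limit removal comes from Ruzsa and Szemerédi [16]. The encoding of a progression by linear forms, each omitting one variable, comes from Frankl and Rödl [17].

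*Proof.* **Step 1: the variables and the constraints.** Choose $m\ge2$ with $\alpha/m<\alpha-1$, and take $\kappa$ and $r$ from Lemma 3. Put $d=4r+4$ and $\varepsilon=4^{-d}/8$.

Let $j_0$ be large. For $j\ge0$ choose a prime $N_j$ between $e^{(j+j_0)^\alpha}$ and twice that number. Let $\chi_j:\mathbb Z_{N_j}\to\mathbb Z_{L_j}$ be the colouring of Lemma 3.

*Block $j$* consists of the variables

$$x_{j,1},\dots,x_{j,r}\in\mathbb Z_{N_j},\qquad s_j,\,y_{j,1},\dots,y_{j,r}\in\mathbb Z_{L_j},\qquad \ell_j\in\mathbb Z_{L_{j+1}} .$$

All variables in all blocks are independent and uniform. The even blocks form one *half*, and the odd blocks form the other.

Within a half, each of the $2r+2$ sequences $(x_{j,i})_j$, $(y_{j,i})_j$, $(s_j)_j$, $(\ell_j)_j$ is read as the mixed radix expansion of one coordinate in $[0,1]$. This identifies the probability space with $[0,1]^d$.

A half has $2r$ *views*, two for each $i\le r$:

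- the coordinates $s$ and $x_{\cdot,i'}$ for all $i'\ne i$;
- the single coordinate $y_{\cdot,i}$.

The maximal members of $H$ consist of one whole half together with one view of the other.

Define

$$\Delta_j=\sum_{i}x_{j,i},\qquad \gamma_{j,i}=s_j+\chi_j\Big(\sum_{i'}(i-i')\,x_{j,i'}\Big).$$

The colour $\gamma_{j,i}$ does not depend on $x_{j,i}$, so it is a function of a view. As $i$ varies, the arguments of $\chi_j$ form a progression with difference $\Delta_j$.

Call block $j$ *flat* if $\Delta_j=0$. Its colours then have a common value $\gamma_j$. In a block that is not flat, each colour occurs fewer than $\kappa$ times. Call block $j$ *tied* if $y_{j,i}=\gamma_{j,i}$ for all $i$.

A half is *active at $j$* if the following three conditions hold:

- block $j$ is its only flat block;
- $y_{j,i}\ne\gamma_j$ for all $i$;
- block $j+2$ is tied.

Given any one view of a half, its variables $\Delta_j$, $\ell_j$ and $y_{j,i}-\gamma_{j,i}$ are independent and uniform. For a view of the first kind this follows from the omitted $x_{j,i}$ and from the $y$'s. For a view of the second kind, the remaining difference $y_{j,i}-\gamma_{j,i}$ is made uniform by $s_j$. In particular, activity at $j$ has the same conditional probability $\pi_j$ given any view, where

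$$\pi_j=N_j^{-1}(1-L_j^{-1})^rL_{j+2}^{-r}\prod_{j'\ne j,\ j'\equiv j\ (2)}(1-N_{j'}^{-1}).$$

We have $\log(N_{j+1}/N_j)\ge(j+j_0)^{\alpha-1}-\log2$, whereas $\log L_j=O((j+j_0)^{\alpha/m})$. We may therefore fix $j_0$ so large that

$$\sum_jN_j^{-1}\le\varepsilon,\qquad \frac{L_{j+1}}{\pi_jN_{j+1}}\le\varepsilon\quad(j\ge0). \tag{10}$$

**Step 2: the density.** Put

$$G_0=\sum_i\mathbf 1\{\gamma_{1,i}=\ell_0\},\qquad G_j=\sum_i\big(\mathbf 1\{\gamma_{j+1,i}=\ell_j\}-\mathbf 1\{y_{j+1,i}=\ell_j\}\big)\quad(j\ge1).$$

Let $\Lambda_0=0$, let $\beta_0$ be large, and define recursively

$$e^{\Lambda_{j+1}}=1+\frac{\pi_j}{L_{j+1}}\,e^{r\beta_j-\Lambda_j},\qquad \beta_{j+1}=\frac{\Lambda_{j+1}}{2\kappa}.$$

For $j\ge1$ we have $r\beta_j-\Lambda_j=3\Lambda_j$, and so

$$3\Lambda_j-C(j+j_0)^\alpha\le\Lambda_{j+1}\le3\Lambda_j+\log2 .$$

Here $C$ is independent of $\beta_0$, and $\Lambda_1\to\infty$ as $\beta_0\to\infty$. Fix $\beta_0$ so large that, by induction,

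$$\Lambda_{j+1}\ge2\Lambda_j,\qquad \Lambda_j\ge2^{j+1},\qquad e^{-\Lambda_j/2}\le\varepsilon\qquad(j\ge1). \tag{11}$$

If block $j+1$ is flat, let $G_j^*$ be the value of $G_j$ when $\ell_j=\gamma_{j+1}$, and put

$$b_{j+1}=\frac{\pi_j}{L_{j+1}}\exp(\beta_jG^*_j-\Lambda_j).$$

Otherwise put $b_{j+1}=0$. Also put $b_0=0$. Each $b_j$ is a function of block $j$ alone.

For a half $U$ let

$$D(U)=1+\sum_{j\text{ in }U}b_j .$$

Almost surely only finitely many terms are nonzero. If $U$ is active at $j$, then $D(U)=e^{\Lambda_j}$. Define

$$F(U)=\begin{cases}e^{\beta_jG_j}/D(U)&\text{if $U$ is active at $j$},\\ 1/D(U)&\text{if $U$ is not active}.\end{cases}$$

The factor $F(U)$ depends on the other half through $G_j$. Let $p$ be the product of the factors of the two halves.

The function $\log p$ is a sum of functions each depending on one half and one view of the other. They are integrable because $\log D(U)\le\sum_j\Lambda_j\mathbf 1\{\Delta_j=0\}$ and $\sum_j\Lambda_j/N_j<\infty$. Hence

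$$\log p\in V_1. \tag{12}$$

**Step 3: the marginals.** Write $U,U'$ for the two halves, in either order. Say that a half *fires* if, for some $j$, it is active at $j$, block $j+1$ is flat, and $\ell_j=\gamma_{j+1}$. We use three facts.

(i) If $U$ is not active, then $F(U)\le1$. If $U$ is active at $j\ge1$ and does not fire, then $G_j<\kappa$, and so $F(U)\le e^{-\Lambda_j/2}$.

(ii) If $U$ fires at $j$, then $U'$ does not fire, and $F(U')=1/D(U')$. Indeed, $U'$ can be active only at $j+1$. Block $j+2$ is not flat, and since it is tied we have $G_{j+1}=0$.

(iii) By the definition of the $b_j$ and the independence noted in Step 1,

$$E\big[F(U')\,\mathbf 1\{U'\text{ fires}\}\ \big|\ U,\text{ a view of }U'\big]=D(U)-1 .$$

Let $A_0$ be the event that the even half is active at $0$. Let $p_0$ equal $p$ on the part of $A_0$ where the even half does not fire, and let it vanish elsewhere. On $A_0$ the odd half cannot fire, so $p_0\le e^{r\beta_0}$ by (i).

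Condition on $U$ and on a view of $U'$. The conditional expectation of $p-p_0$ is the sum of three contributions.

*The half $U'$ fires.* By (ii) and (iii), this contributes exactly $1-1/D(U)$.

*The half $U$ fires.* If it fires at $j$, then (ii) gives $p\le F(U)/b_{j+1}=L_{j+1}/\pi_j$. Block $j+1$ is flat with conditional probability $1/N_{j+1}$. By (10) the contribution is at most $\varepsilon$.

*Neither half fires, and $A_0$ fails.* There are three cases.

- If $U$ is not active, the contribution lies between $(1-\varepsilon)/D(U)$ and $1/D(U)$. Indeed $F(U')\le1$ by (i), and with conditional probability at least $1-\varepsilon$ the half $U'$ has no flat block, so that $F(U')=1$.
- If $U$ is active at $j\ge1$, both the contribution and $1/D(U)$ are at most $\varepsilon$, by (i) and (11).
- If $U$ is active at $0$, the contribution is zero and $D(U)=1$.

In every case, the conditional expectation of $p-p_0$ is within $2\varepsilon$ of the indicator that $U$ is not active at $0$. Since $\pi_0\le\varepsilon$, we obtain

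$$\|E_S(p-p_0-\mathbf 1_{A_0^c})\|_\infty\le3\varepsilon \tag{13}$$

for maximal $S\in H$, and hence for all $S\in H$. In particular $p$ is integrable.

**Step 4: a feasible density between positive constants.** Put $u_0=\max(p_0,1)$. Then

$$u_0-p_0-\mathbf 1_{A_0^c}=\mathbf 1_{A_0}(1-p_0)^+ .$$

On $A_0$, if the odd half has no flat block, then $p_0=e^{\beta_0G_0}\ge1$. So the right side vanishes unless both halves have a flat block, and its marginals over members of $H$ are at most $\varepsilon$. With (13), this gives $\|E_S(p-u_0)\|_\infty\le4\varepsilon$ for $S\in H$.

Now correct $u_0$ by a signed density, in the manner of [8, Section 3]:

$$u=u_0+\Pi(p-u_0).$$

The correction is bounded by $4^d\cdot4\varepsilon=\tfrac12$. Thus $\tfrac12\le u\le e^{r\beta_0}+\tfrac12$, and $E_Su=E_Sp$ for all $S\in H$. By (12), Lemma 1 and Theorem 2, the solution of (B) for these data is $w=\log p$.

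**Step 5: the tail.** Let $j\ge1$. Consider the event that one half is active at $j$ and the other has no flat block. Its probability is at least $\pi_j/2\ge\exp(-Cj^\alpha)$. On this event $w\le-\Lambda_j/2\le-2^j$, by (i) and (11). Take $j=\lceil\log_2\lambda\rceil$. □

**Corollary.** Let $\alpha>0$. The integral

$$\int\exp\big((\log(1+|w|))^\alpha\big)$$

is finite for the solution of every problem (B) satisfying (1), in every dimension, if and only if $\alpha\le1$.

*Proof.* For $\alpha\le1$ use Theorem 2. For $\alpha>1$ use Theorem 3 with an exponent strictly between $1$ and $\alpha$. □

## 6. GENERALIZATIONS AND THEIR LIMITS

Section 7 of [1] admits other convex integrands whose derivative has range $\mathbb R$. Let $f$ be differentiable and strictly convex on $(0,\infty)$, with $f'$ onto $\mathbb R$. For the objective $\int c\,f(v/c)$, the optimality conditions on a finite table are (2) with $\varphi=(f')^{-1}$. Theorem 1 therefore applies to all these objectives.

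The other hypotheses are less flexible. The first statement below shows that (1) cannot be replaced by strict feasibility. It also shows that the boundedness criterion of [1, Theorem 3] fails for *every* infinite-dimensional space of bounded constraint functions. Feasibility here means that some nonnegative summable density satisfies the constraints. The second statement shows that Theorem 2 depends on the constraints being marginals.

**Proposition.** Let $c\equiv1$.

(a) For every infinite-dimensional linear space $V\subset L^\infty$ there is $u\in L^1$ with $u\ge1$ and $\sup_{w\in V}\int(uw-e^w)=\infty$.

(b) There are a closed hyperplane $V\subset L^2$ and a positive constant $u$ for which this supremum is finite but not attained.

*Proof.* (a) Suppose the supremum is finite throughout the complete metric space $\{u\in L^1:u\ge1\}$. It is lower semicontinuous in $u$. By Baire's theorem it is at most some $C$ on a closed ball of radius $\delta>0$ in this space, and we may take the centre $u_0$ to be bounded. Adding mass $\delta$ where $w$ is nearly largest gives

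$$\delta\operatorname{ess\,sup}w\le C+\int e^w-\int u_0w\qquad(w\in V).$$

By Grothendieck's theorem [18], the $L^1$ and $L^\infty$ norms are not equivalent on any infinite-dimensional subspace of $L^\infty$. So for every $B>0$ there are $w_n\in V$ with $\operatorname{ess\,sup}w_n=\|w_n\|_\infty=B$ and $\|w_n\|_1\to0$. Hence $\delta B\le C+1$ for every $B$, a contradiction.

(b) Take $g\ge0$ in $L^1\setminus L^2$, and put

$$p=e^{-g},\qquad u=\int gp\Big/\!\int g,\qquad V=(p-u)^\perp .$$

The supremum is finite because $u$ is a positive constant. The densities that agree with $u$ on the bounded members of $V$ are the nonnegative functions $u+\tau(p-u)$. All of them give $\log p$ the same integral. As in Lemma 1, $p$ is the unique minimizer of $J$ among them.

If the supremum were attained at $w\in V$, bounded variations would show that $e^w$ is one of these densities. The same argument would make $e^w$ the minimizer. Then $w=-g\notin L^2$, a contradiction. □

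The constants in Theorems 1 and 2 inherit the size of those in the removal lemma, and the dimension in Theorem 3 grows as $\alpha\downarrow1$. We have not determined the best tail bound for a fixed family $H$.

## REFERENCES

[1] Ben-Tal, A. and Charnes, A., "A Dual Optimization Framework for Some Problems of Information Theory and Statistics", Research Report CCS 310, University of Texas, Austin, 1977.

[2] Csiszár, I., "I-Divergence Geometry of Probability Distributions and Minimization Problems", Ann. Probab. 3 (1975), 146–158.

[3] Borwein, J.M., "On the Failure of Maximum Entropy Reconstruction for Fredholm Equations and Other Infinite Systems", Math. Programming 61 (1993), 251–261.

[4] Rüschendorf, L. and Thomsen, W., "Closedness of Sum Spaces and the Generalized Schrödinger Problem", Theory Probab. Appl. 42 (1998), 483–494.

[5] Kullback, S., "Probability Densities with Given Marginals", Ann. Math. Statist. 39 (1968), 1236–1243.

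[6] Carlier, G. and Laborde, M., "A Differential Approach to the Multi-Marginal Schrödinger System", SIAM J. Math. Anal. 52 (2020); arXiv:1811.05207.

[7] Di Marino, S. and Gerolin, A., "An Optimal Transport Approach for the Schrödinger Bridge Problem and Convergence of Sinkhorn Algorithm", J. Sci. Comput. 85 (2020); arXiv:1911.06850.

[8] Gladkov, N.A., Kolesnikov, A.V. and Zimin, A.P., "The Multistochastic Monge–Kantorovich Problem", J. Math. Anal. Appl. 506 (2022); arXiv:2008.07926.

[9] Hoeffding, W., "A Class of Statistics with Asymptotically Normal Distribution", Ann. Math. Statist. 19 (1948), 293–325.

[10] Gowers, W.T., "Hypergraph Regularity and the Multidimensional Szemerédi Theorem", Ann. of Math. 166 (2007), 897–946.

[11] Nagle, B., Rödl, V. and Schacht, M., "The Counting Lemma for Regular k-Uniform Hypergraphs", Random Structures Algorithms 28 (2006), 113–179.

[12] Rödl, V. and Skokan, J., "Applications of the Regularity Lemma for Uniform Hypergraphs", Random Structures Algorithms 28 (2006), 180–194.

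[13] Tao, T., "A Variant of the Hypergraph Removal Lemma", J. Combin. Theory Ser. A 113 (2006), 1257–1280.

[14] Szemerédi, E., "On Sets of Integers Containing No k Elements in Arithmetic Progression", Acta Arith. 27 (1975), 199–245.

[15] Rankin, R.A., "Sets of Integers Containing Not More Than a Given Number of Terms in Arithmetical Progression", Proc. Roy. Soc. Edinburgh Sect. A 65 (1960/61), 332–344.

[16] Ruzsa, I.Z. and Szemerédi, E., "Triple Systems with No Six Points Carrying Three Triangles", Colloq. Math. Soc. János Bolyai 18 (1978), 939–945.

[17] Frankl, P. and Rödl, V., "Extremal Problems on Set Systems", Random Structures Algorithms 20 (2002), 131–164.

[18] Grothendieck, A., "Sur certains sous-espaces vectoriels de $L^p$", Canad. J. Math. 6 (1954), 158–160.
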